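# A Short Proof of the Guarantees for Exponential-Wrapped Mechanisms on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exponential-Wrapped Laplace and Gaussian mechanisms provide ε-DP, (ε, δ)-DP, Gaussian DP (GDP) and Rényi DP (RDP) on every Hadamard manifold. We give a short, self-contained proof of these four guarantees, each as a necessary and sufficient condition. One relabelling of the outputs turns two adjacent releases into a noise vector and its translate. The exact Gaussian condition then follows by exchanging a supremum over datasets with a supremum over half-spaces. The argument needs no Jacobian, no convex duality and no derivative of the privacy curve, and it quotes no theorem about privacy. We also derive the utility bounds for the Fréchet mean from one pointwise inequality, and correct two formulas in the original statements.

## 1 Introduction

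Covariance descriptors, diffusion tensors and other sensitive measurements take their values in curved spaces. Differential Privacy (DP) (Dwork et al., 2006) limits what a summary of such data reveals about one person, but the usual recipe of adding noise requires a linear structure.

Reimherr et al. (2021) obtained ε-DP on manifolds from an intrinsic Laplace distribution. Utpala et al. (2023) obtained (ε, δ)-DP for positive definite matrices under the flat log-Euclidean metric, and Jiang et al. (2023) treated GDP. The manuscript *Exponential-Wrapped Mechanisms for Differential Privacy on Hadamard Manifolds*, cited below as [EW], adds noise in a fixed tangent space and returns to the manifold by the exponential map. Its main result, Theorems 3.1–3.4, calibrates this construction to four privacy notions. The mechanisms also appear in Jiang et al. (2026a), and the Gaussian one is used for inference in Jiang et al. (2026b).

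The proofs in [EW] compute with densities on the manifold. A familiar alternative is to combine post-processing (Dwork & Roth, 2014) with the Euclidean theorems of Balle & Wang (2018), Dong et al. (2022) and Mironov (2017); see Pautrel et al. (2026) for a recent use of post-processing on manifolds. That route leaves the work inside the Euclidean theorems. Our aim is to shorten the whole argument, including its Euclidean part.

- We prove Theorems 3.1–3.4 of [EW] with no additional hypotheses. The main simplification is to optimize over datasets *before* optimizing over half-spaces. This also covers sensitivities that are zero, infinite or not attained.
- We prove the geometric inputs as well: the contraction property of the logarithm and the sensitivity of the Fréchet mean.
- Two formulas of [EW] are false as printed. Theorem 3.2 has a sign misprint, and the Gaussian utility bound in Theorem 4.1 lacks a factor $\sigma^{-2}$. We prove the corrected statements and show that neither can be improved.

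Section 2 fixes notation. Sections 3 and 4 state the privacy and utility theorems, numbered as in [EW]. Section 5 compares the argument with earlier ones, and Appendix A.1 contains the proofs.

## 2 Background Materials

### 2.1 Riemannian Geometry

Throughout, $\mathcal M$ is a **Hadamard manifold** of dimension $d\ge1$: it is complete and simply connected, with non-positive sectional curvature. We use the following textbook facts (do Carmo, 1992).

The map $\operatorname{Exp}_p:T_p\mathcal M\to\mathcal M$ is a diffeomorphism (Cartan–Hadamard), and its differential at $0$ is the identity. Its inverse satisfies $\|\operatorname{Log}_p x\|=d(p,x)$. The gradient of $d(\cdot,x)^2$ at $p$ is $-2\operatorname{Log}_p x$. Finally, $Y(s)=s\,(D\operatorname{Exp}_p)_{sv}w$ solves the Jacobi equation $Y''+R(Y,\dot\gamma)\dot\gamma=0$ along $\gamma(s)=\operatorname{Exp}_p(sv)$.

The next lemma is a classical case of Rauch's comparison theorem.

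**Lemma 2.1.** *For all $p,x,y\in\mathcal M$, we have $\|\operatorname{Log}_p x-\operatorname{Log}_p y\|\le d(x,y)$.*

*Proof.* The standard argument is included in Appendix A.1.1. □

### 2.2 Differential Privacy

Write $\mathcal D\simeq\mathcal D'$ when two datasets differ in one record. Let $\Phi$ be the standard normal distribution function, with $\Phi(\infty)=1$. For $\varepsilon\ge0$ and $0<t<\infty$, put

$$\delta_t(\varepsilon)=\Phi\Big(-\frac\varepsilon t+\frac t2\Big)-e^\varepsilon\,\Phi\Big(-\frac\varepsilon t-\frac t2\Big).$$

At the endpoints, put $\delta_0(\varepsilon)=0$ and $\delta_\infty(\varepsilon)=1$.

**Definition 2.1** (Dwork & Roth, 2014)**.** A mechanism $M$ is **(ε, δ)-DP** when

$$\delta^*(\varepsilon):=\sup_{\mathcal D\simeq\mathcal D'}\ \sup_{A\text{ Borel}}\big[\Pr(M(\mathcal D)\in A)-e^\varepsilon\Pr(M(\mathcal D')\in A)\big]\le\delta .$$

The case $\delta=0$ is called **ε-DP**.

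**Definition 2.2** (Mironov, 2017)**.** For $1\le\alpha<\infty$, $M$ is **(α, ε)-RDP** when $D_\alpha(M(\mathcal D)\|M(\mathcal D'))\le\varepsilon$ for all $\mathcal D\simeq\mathcal D'$. Here $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$, read as a limit at $\alpha=1$.

**Definition 2.3** (Dong et al., 2022; Jiang et al., 2023)**.** $M$ is **μ-GDP** when $\delta^*(\varepsilon)\le\delta_\mu(\varepsilon)$ for all $\varepsilon\ge0$.

This is the form of GDP adopted in [EW, Definition 2.4].

## 3 Differential Privacy on Hadamard Riemannian Manifolds

### 3.1 Exponential-Wrapped Distribution

Fix an $\mathcal M$-valued summary $f$, a rate $\sigma>0$ and a footpoint $p_0$ that does not depend on the data. Let $Z$ have a positive density $q$ on the Euclidean space $V=T_{p_0}\mathcal M$. The mechanisms of [EW] release

$$M(\mathcal D)=\operatorname{Exp}_{p_0}\big(\operatorname{Log}_{p_0}f(\mathcal D)+\sigma Z\big).$$

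The law of this point is an Exponential-Wrapped Distribution (Chevallier et al., 2022). Definitions 3.1 and 3.2 of [EW] display its density, which we will not need.

Put

$$\Delta_{p_0}=\sup_{\mathcal D\simeq\mathcal D'}\|\operatorname{Log}_{p_0}f(\mathcal D)-\operatorname{Log}_{p_0}f(\mathcal D')\|,\qquad \tau=\Delta_{p_0}/\sigma\in[0,\infty].$$

We say that $f$ has **global sensitivity** $\Delta$ if $d(f(\mathcal D),f(\mathcal D'))\le\Delta$ for all adjacent pairs. In that case, Lemma 2.1 gives

$$\tau\le\Delta/\sigma. \tag{1}$$

**Lemma 3.1** (Relabelling)**.** *Given $\mathcal D\simeq\mathcal D'$, let*

$$h=\big(\operatorname{Log}_{p_0}f(\mathcal D)-\operatorname{Log}_{p_0}f(\mathcal D')\big)/\sigma .$$

*The inner supremum in Definition 2.1 and the divergence in Definition 2.2 are unchanged when $M(\mathcal D)$ and $M(\mathcal D')$ are replaced by $Z+h$ and $Z$.*

*Proof.* Given in Appendix A.1.2. □

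### 3.2 Exponential-Wrapped Laplace Mechanism

This mechanism uses $q(u)\propto e^{-\|u\|}$.

**Theorem 3.1.** *The Exponential-Wrapped Laplace mechanism is ε-DP if and only if $\tau\le\varepsilon$. In particular, the rate $\sigma=\Delta/\varepsilon$ suffices for a summary of global sensitivity $\Delta$.*

*Proof.* Given in Appendix A.1.3. □

### 3.3 Exponential-Wrapped Gaussian Mechanism

This mechanism uses $q(u)\propto e^{-\|u\|^2/2}$.

**Theorem 3.2.** *The Exponential-Wrapped Gaussian mechanism has $\delta^*(\varepsilon)=\delta_\tau(\varepsilon)$ for every $\varepsilon\ge0$. Thus, for $0<\Delta_{p_0}<\infty$, it is (ε, δ)-DP if and only if*

$$\Phi\Big(-\frac{\sigma\varepsilon}{\Delta_{p_0}}+\frac{\Delta_{p_0}}{2\sigma}\Big)-e^\varepsilon\,\Phi\Big(-\frac{\sigma\varepsilon}{\Delta_{p_0}}-\frac{\Delta_{p_0}}{2\sigma}\Big)\le\delta. \tag{2}$$

*Proof.* Given in Appendix A.1.4. □

**Remark 1.** In [EW], both terms of (2) are printed with $+\Delta_{p_0}/(2\sigma)$. The left side is then never positive, so every rate would give 0-DP. The evaluation of the second integral in [EW, Appendix A.1.2] shows that the minus sign is intended.

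**Theorem 3.3.** *The Exponential-Wrapped Gaussian mechanism is μ-GDP if and only if $\tau\le\mu$. In particular, the rate $\sigma=\Delta/\mu$ suffices for a summary of global sensitivity $\Delta$.*

**Theorem 3.4.** *The Exponential-Wrapped Gaussian mechanism is (α, ε)-RDP if and only if $\alpha\tau^2/2\le\varepsilon$. In particular, the rate $\sigma=\Delta/\sqrt{2\varepsilon/\alpha}$ suffices for a summary of global sensitivity $\Delta$.*

*Proof.* Both are proved in Appendix A.1.5. □

## 4 Differentially Private Fréchet Mean and Utility Guarantee

### 4.1 Differentially Private Fréchet Mean

Now let $f(\mathcal D)=\bar x$ be the Fréchet mean of $\mathcal D=(x_1,\dots,x_n)$, the minimizer of $\sum_i d(\cdot,x_i)^2$.

**Assumption 1.** *Every record lies in the closed ball of radius $r$ about a fixed point $m_0$.*

The following estimates are known (Karcher, 1977; Reimherr et al., 2021). They allow $\Delta=2r/n$ in Section 3.

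**Lemma 4.1.** *The Fréchet mean exists and is unique. Under Assumption 1, $d(m_0,\bar x)\le r$, and the means of adjacent datasets satisfy $d(\bar x,\bar x')\le2r/n$.*

*Proof.* Given in Appendix A.1.6. □

### 4.2 Utility Guarantee

For a standard Gaussian $Z$ and any unit vector $v$, define $F(\sigma,\rho)=\mathbb E\|\sigma Z+\rho v\|$. For $\sigma>0$, the formula for the mean of a noncentral chi variable (Park, 1961) writes this as a Laguerre function:

$$F(\sigma,\rho)=\sigma\sqrt{\frac\pi2}\;L_{1/2}^{d/2-1}\Big(-\frac{\rho^2}{2\sigma^2}\Big).$$

We use this formula only to match the notation of [EW].

**Theorem 4.1.** *Let $\rho=d(p_0,\bar x)$. For every $\sigma>0$, the Laplace and Gaussian releases satisfy*

$$\mathbb E\,d(\tilde x_{EWL},\bar x)\le\sigma d+2\rho,\qquad \mathbb E\,d(\tilde x_{EWG},\bar x)\le F(\sigma,\rho)+\rho. \tag{3}$$

*Suppose also that Assumption 1 holds and $p_0=m_0$. For $\sigma\le2r/(n\varepsilon)$ and $\sigma\le2r/(n\mu)$ respectively,*

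$$\mathbb E\,d(\tilde x_{EWL},\bar x)\le\frac{2rd}{n\varepsilon}+2r,\qquad \mathbb E\,d(\tilde x_{EWG},\bar x)\le F\Big(\frac{2r}{n\mu},r\Big)+r. \tag{4}$$

*Proof.* Given in Appendix A.1.7. □

The Gaussian bound printed in [EW] has Laguerre argument $-\rho^2/2$, so it reads $F(\sigma,\sigma\rho)+\rho$. The derivation there divides a Gaussian vector by $\sigma$ without dividing its mean. The next result determines when the printed bound is true.

**Proposition 4.2.** *For $d\ge2$ and $\sigma,\rho>0$, the Gaussian bound in (3) is the smallest one valid on all $d$-dimensional Hadamard manifolds. The bound $F(\sigma,\sigma\rho)+\rho$ holds if $\sigma\ge1$, $\rho=0$ or $d=1$. In every other case, it fails on some hyperbolic space.*

*Proof.* Given in Appendix A.1.8. □

## 5 Comparison with Earlier Proofs

Most of the work lies in Theorem 3.2. One must find the best $\delta$ for a single pair of datasets, and then pass to the supremum over pairs. Table 1 shows what each route requires once its citations are unfolded.

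**Table 1:** Routes to the exact Gaussian condition. Result numbers refer to the arXiv versions.

| Route | One pair | All pairs |
|---|---|---|
| [EW] | Criterion quoted from Balle & Wang, change of variables, two Gaussian integrals | Stated without argument |
| Post-processing and Balle & Wang (2018) | Law of the privacy loss (Lemma 3), tail criterion (Theorem 5), tail formulas (Lemma 6) | Differentiating the closed formula (Lemma 7) |
| Post-processing and Dong et al. (2022) | Trade-off curve (Theorem 2.7), convex duality (Proposition 2.12), evaluating a conjugate (Corollary 2.13) | Ordering of trade-off curves |
| Appendix A.1.4 | The best event is a half-space | Exchanging two suprema |

The ingredients are classical. The optimality of a likelihood-ratio event goes back to Neyman & Pearson (1933), and Balle & Wang use it too. The closest antecedent is Dong et al. (2022): the middle expression in (5) below is their convex conjugate after a substitution. What we add is the arrangement. We read that expression directly from the half-spaces, where its maximizer is already visible, and leave it unevaluated while the datasets vary. Trade-off curves, duality and differentiation then become unnecessary.

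After relabelling, the Laplace and Rényi calculations are the standard Euclidean ones (Dwork et al., 2006; Mironov, 2017). The saving there is only the removal of the manifold densities. The utility proof uses the same triangle inequalities as [EW], applied before taking expectations.

Our comparison and corrections concern the manuscript [EW]. We have not examined the proofs in Jiang et al. (2026a; 2026b).

## 6 Conclusions and Future Directions

The single number $\tau=\Delta_{p_0}/\sigma$ determines all four privacy guarantees exactly. Once the exponential map is known to be a diffeomorphism, curvature enters the privacy proof only through (1).

Curvature matters more for utility. By Proposition 4.2, for $d\ge2$ no Gaussian bound that is uniform over Hadamard manifolds can tend to zero with $\sigma$ unless $p_0=\bar x$. Sharper guarantees must therefore use more about the manifold, such as a lower curvature bound, or a better footpoint.

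## References

[EW] Anonymous. Exponential-wrapped mechanisms for differential privacy on Hadamard manifolds. Manuscript under double-blind review.

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*, 2018. arXiv:1805.06530.

E. Chevallier, D. Li, Y. Lu, and D. Dunson. Exponential-wrapped distributions on symmetric spaces. *SIAM J. Math. Data Sci.*, 4(4):1347–1368, 2022.

M. P. do Carmo. *Riemannian Geometry*. Birkhäuser, 1992.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84(1):3–37, 2022. arXiv:1905.02383.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography*, 265–284, 2006.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9:211–407, 2014.

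Y. Jiang, X. Chang, Y. Liu, L. Ding, L. Kong, and B. Jiang. Gaussian differential privacy on Riemannian manifolds. *NeurIPS*, 2023.

Y. Jiang, X. Chang, L. Ding, L. Kong, and B. Jiang. Exponential-wrapped mechanisms: Differential privacy on Hadamard manifolds made practical. *ICLR*, 2026a.

Y. Jiang, X. Chang, and Q. Hu. Differentially private inference framework for Riemannian manifold data. arXiv:2605.14762, 2026b.

H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 30(5):509–541, 1977.

I. Mironov. Rényi differential privacy. *IEEE CSF*, 263–275, 2017.

J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Phil. Trans. R. Soc. A*, 231:289–337, 1933.

J. H. Park, Jr. Moments of the generalized Rayleigh distribution. *Quart. Appl. Math.*, 19(1):45–49, 1961.

T. Pautrel, F. Bouchard, G. Ginolhac, A. Mian, and A. Bellet. Projection-based federated learning on compact submanifolds with geometry-independent differential privacy. arXiv:2610.33712, 2026.

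M. Reimherr, K. Bharath, and C. Soto. Differential privacy over Riemannian manifolds. *NeurIPS*, 2021.

S. Utpala, P. Vepakomma, and N. Miolane. Differentially private Fréchet mean on the manifold of symmetric positive definite (SPD) matrices with log-Euclidean metric. *TMLR*, 2023.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Lemma 2.1

Take $v,w\in T_p\mathcal M$ with $w\ne0$. The Jacobi field $Y(s)=s\,(D\operatorname{Exp}_p)_{sv}w$ is nonzero for $s>0$, and non-positive curvature gives $\langle Y'',Y\rangle\ge0$. Hence

$$\|Y\|''=\frac{\langle Y'',Y\rangle}{\|Y\|}+\frac{\|Y'\|^2\|Y\|^2-\langle Y',Y\rangle^2}{\|Y\|^3}\ge0 .$$

Since $\|Y\|$ is convex and vanishes at $0$, the ratio $\|Y(s)\|/s$ is nondecreasing. Comparing $s=1$ with $s\downarrow0$ gives $\|(D\operatorname{Exp}_p)_vw\|\ge\|w\|$. So $\operatorname{Log}_p$ does not increase the length of any curve. Apply this to the minimizing geodesic from $x$ to $y$. □

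#### A.1.2 Proof of Lemma 3.1

The homeomorphism $\psi(u)=\operatorname{Exp}_{p_0}(\operatorname{Log}_{p_0}f(\mathcal D')+\sigma u)$ sends $Z+h$ to $M(\mathcal D)$ and $Z$ to $M(\mathcal D')$. It therefore matches the Borel sets of $V$ with those of $\mathcal M$, preserving both probabilities. In particular, the likelihood ratio of the releases at $\psi(u)$ equals that of $Z+h$ and $Z$ at $u$. □

In the next three subsections, $P$ and $Q$ are the laws of $Z+h$ and $Z$, and

$$t=\|h\|,\qquad \Lambda(u)=\frac{dP}{dQ}(u)=\frac{q(u-h)}{q(u)} .$$

The supremum of $t$ over adjacent pairs is $\tau$. The stated rates follow at once from (1), so it is enough to prove the assertions about $\tau$.

#### A.1.3 Proof of Theorem 3.1

Here $\Lambda(u)=e^{\|u\|-\|u-h\|}\le e^t$, with equality at $u=h$. If $\tau\le\varepsilon$, then $P\le e^\varepsilon Q$ for every pair. Otherwise some pair has $t>\varepsilon$, and the nonempty open set $B=\{\Lambda>e^\varepsilon\}$ has $P(B)>e^\varepsilon Q(B)$. □

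#### A.1.4 Proof of Theorem 3.2

Here $\Lambda(u)=e^{\langle h,u\rangle-t^2/2}$ and $\langle h,Z\rangle\sim N(0,t^2)$. For $t>0$, the half-spaces $H_s=\{u:\langle h,u\rangle\ge-ts\}$ therefore have

$$Q(H_s)=\Phi(s),\qquad P(H_s)=\Phi(s+t).$$

The difference $P(B)-e^\varepsilon Q(B)=\int_B(\Lambda-e^\varepsilon)\,dQ$ is largest for $B=\{\Lambda\ge e^\varepsilon\}$. This set is $H_s$ with $s=-\varepsilon/t-t/2$. Thus

$$\sup_B\big[P(B)-e^\varepsilon Q(B)\big]=\sup_{s\in\mathbb R}\big[\Phi(s+t)-e^\varepsilon\Phi(s)\big]=\delta_t(\varepsilon). \tag{5}$$

The argument applies to any nonzero vector $h$, so it covers every $t\in(0,\infty)$. For $t=0$ all three terms equal $0$, and for $t=\infty$ the last two equal $1$.

Now take the supremum over adjacent pairs and exchange it with the supremum over $s$. Since $\Phi$ is continuous and increasing,

$$\delta^*(\varepsilon)=\sup_s\,\sup_{\mathcal D\simeq\mathcal D'}\big[\Phi(s+t)-e^\varepsilon\Phi(s)\big]=\sup_s\big[\Phi(s+\tau)-e^\varepsilon\Phi(s)\big]=\delta_\tau(\varepsilon).\qquad\square$$

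#### A.1.5 Proofs of Theorems 3.3 and 3.4

*GDP.* By Theorem 3.2, μ-GDP means $\delta_\tau(\varepsilon)\le\delta_\mu(\varepsilon)$ for all $\varepsilon\ge0$. The middle term of (5) is nondecreasing in $t$, so $\tau\le\mu$ is sufficient. It is necessary because $\delta_t(0)=2\Phi(t/2)-1$ is strictly increasing.

*RDP.* Since $\langle h,Z\rangle\sim N(0,t^2)$,

$$\mathbb E_Q[\Lambda^\alpha]=e^{-\alpha t^2/2}\,\mathbb E\,e^{\alpha\langle h,Z\rangle}=e^{\alpha(\alpha-1)t^2/2}.$$

So $D_\alpha(P\|Q)=\alpha t^2/2$, whose supremum over adjacent pairs is $\alpha\tau^2/2$. The same calculation is valid for orders $0<\alpha<1$. □

This completes the proof of the main result. The remaining subsections concern the Fréchet mean.

#### A.1.6 Proof of Lemma 4.1

The objective is continuous and has compact sublevel sets, so a minimizer $\bar x$ exists. Its gradient vanishes there, so $\sum_i\operatorname{Log}_{\bar x}x_i=0$.

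Take any $p\in\mathcal M$ and put $\ell=d(p,\bar x)$. Squaring Lemma 2.1, first with base point $p$ and then with base point $\bar x$, gives

$$\begin{aligned}
d(\bar x,x_i)^2&\ge d(p,x_i)^2+\ell^2-2\langle\operatorname{Log}_px_i,\operatorname{Log}_p\bar x\rangle,\\
d(p,x_i)^2&\ge d(\bar x,x_i)^2+\ell^2-2\langle\operatorname{Log}_{\bar x}x_i,\operatorname{Log}_{\bar x}p\rangle .
\end{aligned}$$

Adding and averaging over $i$ yields $\ell^2\le\langle\frac1n\sum_i\operatorname{Log}_px_i,\operatorname{Log}_p\bar x\rangle$. Cauchy–Schwarz then gives the inequality of Karcher (1977):

$$d(p,\bar x)\le\Big\|\frac1n\sum_i\operatorname{Log}_px_i\Big\|. \tag{6}$$

Taking $p$ to be another minimizer proves uniqueness. Taking $p=m_0$ gives $d(m_0,\bar x)\le r$. Finally, let $\mathcal D'$ replace $x_j$ by $x_j'$, and take $p=\bar x'$. The logarithms at $p$ of the records of $\mathcal D'$ sum to zero, so (6) and Lemma 2.1 give

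$$d(\bar x',\bar x)\le\frac1n\|\operatorname{Log}_px_j-\operatorname{Log}_px_j'\|\le\frac{d(x_j,x_j')}{n}\le\frac{2r}n.\qquad\square$$

#### A.1.7 Proof of Theorem 4.1

Put $a=\operatorname{Log}_{p_0}\bar x$, so that $\|a\|=\rho$. For either release $\tilde x$, the triangle inequality through $p_0$ gives

$$d(\tilde x,\bar x)\le\|a+\sigma Z\|+\rho\le\sigma\|Z\|+2\rho. \tag{7}$$

For Gaussian noise, the middle term has mean $F(\sigma,\rho)+\rho$. For Laplace noise, polar coordinates show that $\|Z\|$ has density proportional to $s^{d-1}e^{-s}$, so $\mathbb E\|Z\|=d$. This proves (3).

The function $F$ is convex in each variable, and it is even in each because $Z$ is symmetric. It is therefore nondecreasing in each variable on $[0,\infty)$. Lemma 4.1 gives $\rho\le r$ when $p_0=m_0$, and (4) follows. □

#### A.1.8 Proof of Proposition 4.2

If $\sigma\ge1$ or $\rho=0$, then $F(\sigma,\rho)\le F(\sigma,\sigma\rho)$, so (3) implies the printed bound. If $d=1$, then $\mathcal M$ is a line, and the expected error is $F(\sigma,0)\le F(\sigma,\sigma\rho)$.

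Now let $d\ge2$ and $\rho>0$. In the hyperbolic space of curvature $-k^2$, identify $T_{p_0}\mathcal M$ isometrically with $\mathbb R^d$. Place every record at $\operatorname{Exp}_{p_0}a$, where $a$ is a fixed vector of length $\rho$. The hypotheses of [EW, Theorem 4.1] hold with $m_0=p_0$, $r=\rho$, $\Delta=2r/n$ and $\mu=\Delta/\sigma$.

Let $X=\|a+\sigma Z\|$, and let $\theta$ be the angle between $a$ and $a+\sigma Z$. Neither depends on $k$, and $\theta>0$ almost surely. For $c_k=d(\tilde x_{EWG},\bar x)$, the hyperbolic law of cosines reads

$$\cosh(kc_k)=\sin^2(\theta/2)\cosh\big(k(X+\rho)\big)+\cos^2(\theta/2)\cosh\big(k(X-\rho)\big).$$

Hence $e^{kc_k}\ge\frac12\sin^2(\theta/2)\,e^{k(X+\rho)}$. Also $c_k\le X+\rho$ by (7), so $c_k\to X+\rho$ almost surely as $k\to\infty$. Dominated convergence gives $\mathbb E\,c_k\to F(\sigma,\rho)+\rho$, which proves optimality.

Finally, $Z$ is almost surely not parallel to the unit vector $v$, so $\rho\mapsto\|\sigma Z+\rho v\|$ is almost surely strictly convex. Thus $F(\sigma,\cdot)$ is even and strictly convex, and so strictly increasing on $[0,\infty)$. For $\sigma<1$ this gives $F(\sigma,\sigma\rho)<F(\sigma,\rho)$, and the printed bound fails for all large $k$. □
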